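\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sharp thermodynamic limits to the measurement of a static environment by sensory systems without feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much can the current state of a memory reveal about the environment, given an energy budget? We answer this question asymptotically for a static scalar environment detected by a finite Markov sensor. The memory is any finite Markov system that has constant rates and does not act back on the sensor. The largest Fisher information gathered per unit time at a given power is an explicit finite-dimensional max--min that involves only the sensor. We prove an upper bound at finite times, and construct memories that attain it at long times for all values of the environment at once. For a sensor at equilibrium, a smooth prior and unlimited time, the largest mutual information at large dissipation $W$ is $\frac12\log W$ plus an explicit constant, up to a vanishing error. A companion formula is sharp at the steady state for long integration times. For a single two-state receptor it shows that the Berg--Purcell precision has a minimal cost of about $6.18\,k_{\rm B}T$ per binding event, and that no finite power reaches the maximum-likelihood precision.
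\end{abstract}

\paragraph{Introduction.---}

Measurement is a thermodynamic process. Stochastic thermodynamics has expressed this in general inequalities between information and entropy production \cite{seifert,horowitz,barato14}. Such inequalities show that a price must be paid. They leave open what the best device can achieve with a given budget.

Chemical sensing by cells is the standard testing ground. Suppose that a receptor binds $\mathcal N$ ligands on average during a measurement. The concentration can then be estimated with squared relative error $2/\mathcal N$ from the mean occupancy \cite{bp}, and $1/\mathcal N$ from the whole trajectory \cite{ew}. Both limits treat the observer as free. The cost of the observer has been computed for particular readout networks \cite{mehta,govern,ouldridge}. Other trade-offs concern the energy spent inside the receptor, again with a free observer \cite{lang,harvey}, or the energy spent on ligand uptake \cite{alonso}.

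Bo, Del Giudice and Celani \cite{bo} posed the problem for a general device made of a sensor and a memory. They asked how much information about the environment the current state of the memory can hold at a given energetic cost. They proved that the information about the \emph{history of the sensor} is at most the entropy production added by the memory. Here we return to the environment itself. When it is static and described by one parameter, we determine the asymptotic optimum over all memories, at every level of power.

\paragraph{Formulation of the problem.---}

The environment is a constant $\lambda$ in a compact interval $\Lambda$. The sensor $y$ is a continuous-time Markov chain on a finite connected graph. Each edge can be crossed in both directions, $e=(y,y')$ and $\bar e=(y',y)$, with positive rates $\chi_e$, $\chi_{\bar e}$ that are smooth in $\lambda$. We assume that the map $\lambda\mapsto\chi$ is injective and that its derivative never vanishes. The sensor starts in its stationary law $\pi$. We say that it is \emph{at equilibrium} if it obeys detailed balance for every $\lambda$.

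The memory $x$ has any finite number of states. It moves with rates $\xi(x\to x'|y)$. When the sensor crosses $e$, the memory may also jump, according to a stochastic matrix $M_e(x\to x')$. The device is \emph{bipartite} if all the $M_e$ are the identity. The rates $\xi$, the matrices $M_e$ and the initial law $p_0(x|y)$ depend neither on $\lambda$ nor on time. This is the continuous-time form of the device without feedback of Ref.~\cite{bo}.

Let $K$ be the rates of the pair $z=(x,y)$, and $p_t$ its law. The mean entropy production up to time $T$ is
\begin{equation}
S=\frac12\int_0^T\!dt\sum_{z,z'}\big[p_t(z)K(z\to z')-p_t(z')K(z'\to z)\big]
\log\frac{p_t(z)K(z\to z')}{p_t(z')K(z'\to z)} .
\end{equation}
Let $\sigma^Y$ be the entropy production rate of the sensor alone. As in Ref.~\cite{bo}, the cost of the memory is the excess
\[
W=S-\sigma^YT ,
\]
which is the dissipated free energy in thermal units. It includes any gain of Shannon entropy, so a blank memory is not a free resource. We measure the knowledge acquired by the Fisher information of the \emph{current} state,
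\[
J=\sum_z\frac{[\partial_\lambda p_T(z)]^2}{p_T(z)} ,
\]
and by the mutual information $I(\lambda:x_T)$.

\paragraph{Counting and timing.---}

A memory can count the transitions of the sensor, and it can time the sojourns between them. We now define a function that divides the available power between these two tasks in the best way.

For $e=(y,y')$ let $\phi_e=\pi_y\chi_e$ be the flux and $b_e=\partial_\lambda\log\chi_e$ the sensitivity. The traffic and the bias of the edge are
\[
A_e=\phi_e+\phi_{\bar e},\qquad \omega_e=(\phi_e-\phi_{\bar e})/A_e .
\]
We write $\sum_e$ for a sum over edges, each with one fixed orientation, and $\sum_{\pm e}$ for a sum over both orientations. With $\kappa(\tau)=2\tau\artanh\tau$ we have $\sigma^Y=\sum_eA_e\kappa(\omega_e)$. The whole trajectory of the sensor carries Fisher information at the rate $F_\infty=\sum_{\pm e}\phi_eb_e^2$.

An allocation of a power $\sigma$ gives a counting fidelity $\tau_e$ to each edge and a power $\gamma$ to timing. The set of allocations is
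\begin{equation}
\mathcal B(\sigma)=\Big\{(\tau,\gamma):\ |\omega_e|\le\tau_e<1,\ \ \gamma\ge0,\ \
\gamma+\sum_eA_e[\kappa(\tau_e)-\kappa(\omega_e)]\le\sigma\Big\}.
\end{equation}
For a real function $a$ on the sensor states, put $\|a\|=\max_y|a_y|$ and
\[
\beta_e=b_e-a_y,\qquad \beta_{\bar e}=b_{\bar e}-a_{y'},\qquad
r_e=\tfrac12(\beta_e-\beta_{\bar e}),\qquad s_e=\tfrac12(\beta_e+\beta_{\bar e}).
\]
We define
\begin{align}
Q(a;\tau,\gamma)&=\frac\gamma2\|a\|^2+\sum_eA_e\big(r_e^2+2\omega_er_es_e+\tau_e^2s_e^2\big),\label{eq:Q}\\
F(\sigma)&=\max_{(\tau,\gamma)\in\mathcal B(\sigma)}\ \ \min_{a:\ \sum_y\pi_ya_y=0}Q(a;\tau,\gamma).\label{eq:F}
\end{align}
The memory does not appear in this formula. We write $F_\lambda$ when the dependence on the environment matters.

\paragraph{An information-dissipation frontier.---}

Our main result is that $F(\sigma)$ is the exact long-time limit. The first half says that no architecture does better.

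\begin{theorem}\label{th:upper}
There is a constant $C$, depending only on the sensor, such that for every memory, every $T>0$ and every $\lambda\in\Lambda$ with $W<\infty$,
\begin{equation}\label{eq:upper}
J\le T\,F(W/T)+C\,(1+W+T)^{2/3}.
\end{equation}
If the sensor is at equilibrium, the last term can be replaced by $C(1+W)^{2/3}$.
\end{theorem}

The memory may be tailored to $T$, and its size and rates are unrestricted. The second half says that one memory, which does not know $\lambda$, reaches the corresponding Cram\'er--Rao error in all environments.

\begin{theorem}\label{th:lower}
Let $\sigma,\delta>0$. For every sufficiently large $T$ there are a memory and a function $\hat\lambda(x)$ such that, for all $\lambda\in\Lambda$,
\begin{equation}
W\le\sigma T,\qquad \big\langle(\hat\lambda(x_T)-\lambda)^2\big\rangle\le\frac{1+\delta}{T\,F_\lambda(\sigma)} .
\end{equation}
If the graph of the sensor is a tree, the memory can be chosen bipartite.
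\end{theorem}

After a short initial stage, the optimal memory is a single noisy counter. It steps when the sensor jumps, and it drifts and diffuses in between.

The closest general results are the response uncertainty relations \cite{dechant,ptaszynski,aslyamov,kwon}. For a given network, they bound the precision of a response by the entropy production when the perturbation acts only on kinetic barriers. When it changes ratios of rates, as a concentration does, they bound it by the traffic. We use the same Cauchy--Schwarz step, together with the Jensen step of Ref.~\cite{vo}. Three further ingredients make the bound sharp. The absence of feedback fixes the total traffic and current above each edge of the sensor. The function $a$ shifts part of the perturbation from the sensor to the memory by a change of time (compare the vertex perturbations of Ref.~\cite{owen}). Finally, a memory with constant rates is almost insensitive to this change of time.

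\paragraph{Information grows as the logarithm of energy.---}

For a sensor at equilibrium, the frontier has a simple slope at the origin. Uniformly in $\lambda$,
\begin{equation}\label{eq:low}
\tfrac12m^2\sigma-C\sigma^{3/2}\le F(\sigma)\le\tfrac12m^2\sigma,\qquad
m=\max_{y,e}\big\{|\partial_\lambda\log\pi_y|,\ |\partial_\lambda\log\phi_e|\big\}.
\end{equation}
Now let $\lambda$ have a prior density $\rho$ that is $C^1$ on the real line, vanishes outside $\Lambda$, and has $\int\rho'^2/\rho<\infty$. Let $h(\lambda)$ be its differential entropy.

\begin{theorem}\label{th:info}
Fix $\sigma>0$. As $T\to\infty$, the supremum over memories with $W\le\sigma T$ for all $\lambda$ is
\begin{equation}\label{eq:info1}
\sup I(\lambda:x_T)=h(\lambda)+\frac12\int\rho(\lambda)\log\frac{T F_\lambda(\sigma)}{2\pi e}\,d\lambda+o(1).
\end{equation}
If the sensor is at equilibrium, then as $W_0\to\infty$ the supremum over all times $T$ and all memories with $W\le W_0$ for all $\lambda$ is
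\begin{equation}\label{eq:info2}
\sup I(\lambda:x_T)=h(\lambda)+\frac12\int\rho(\lambda)\log\frac{m_\lambda^2\,W_0}{4\pi e}\,d\lambda+o(1).
\end{equation}
\end{theorem}

This answers the question of Ref.~\cite{bo} for a static scalar environment and a large budget. The bound of that work on the information about the history is linear in the budget. The information about the environment is logarithmic: with an equilibrium sensor, each further bit asymptotically multiplies the cost by four, however slowly the device works.

\paragraph{Devices at the steady state.---}

So far the memory has been read at a known time after the start. A device that runs permanently does not have this advantage. Suppose that the joint chain is irreducible and stationary. For a nonconstant readout $f(x,y)$, define the error and the correlation time by
\[
(\delta\lambda)^2=\frac{\Var f}{(\partial_\lambda\langle f\rangle)^2},\qquad
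t_f=\frac1{\Var f}\int_0^\infty\Cov\big(f(z_0),f(z_t)\big)\,dt .
\]
Let $F^\circ(\sigma)\le F(\sigma)$ be defined by Eq.~(\ref{eq:F}) with the minimum taken over \emph{all} functions $a$.

\begin{theorem}\label{th:steady}
Fix $\lambda$ and $\sigma>0$. Every such device whose entropy production rate is at most $\sigma^Y+\sigma$ obeys
\begin{equation}\label{eq:steady}
1/\delta\lambda\le\sqrt{2t_fF^\circ(\sigma)}+C
\end{equation}
for every readout, where $C$ depends only on the sensor, $\lambda$ and $\sigma$. There is a sequence of such devices and readouts with $t_f\to\infty$ and $2t_fF^\circ(\sigma)(\delta\lambda)^2\to1$.
\end{theorem}

\paragraph{Receptors and ligands.---}

Consider a receptor that binds at rate $k_bc$ and unbinds at rate $k_u$, and take $\lambda=\log c$. Let $q$ be its mean occupancy and $\nu=k_uq$ the frequency of binding events. Then $\sigma/\nu$ is the energy spent per binding event.

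At the steady state put $\mathcal N=2t_f\nu$. For long integration times, the least error allowed by Theorem~\ref{th:steady} is
\begin{equation}\label{eq:rec}
\mathcal N\Big(\frac{\delta c}c\Big)^2=\frac\nu{F^\circ(\sigma)}
=\frac12\min_\tau\left[1+\frac1{\tau^2}+\frac1{\sigma/4\nu-\tau\artanh\tau}\right],
\end{equation}
where the minimum is over those $\tau\in(0,1)$ for which the last denominator is positive. This curve does not depend on the occupancy.

The right side of Eq.~(\ref{eq:rec}) always exceeds $8\nu/\sigma$, and is asymptotic to it at low power. Hence $(\delta c/c)^2\ge4/(\sigma t_f)$ for long integration times. This is the energy limit found by Govern and ten Wolde for push--pull networks \cite{govern}, which therefore holds for every readout without feedback. Numerical minimization gives the Berg--Purcell value $2$ at $\sigma/\nu\simeq6.18$. One ATP per binding event, $\sigma/\nu\simeq20$, gives $1.20$. At high power the right side is $1+2\nu/\sigma+o(\nu/\sigma)$. The maximum-likelihood value $1$ is thus approached only as the inverse of the power.

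If the memory is read at a known time, the occupancy does matter. Here $m=\max(q,1-q)$, and with $\zeta=m^2(\sigma/\nu-4\tau\artanh\tau)$ one finds
\begin{equation}\label{eq:rec2}
F(\sigma)=\frac\nu2\max_{\tau:\ \zeta\ge0}\left[1+\tau^2-\frac{[1+(2q-1)\tau^2]^2}{1+\zeta+(2q-1)^2\tau^2}\right].
\end{equation}

Finally take the sensor of Ref.~\cite{bo}, in which $y$ is the number of bound receptors among $R$ independent ones. Its graph is a path, so bipartite memories attain $F$. With a constant $C$ independent of $R$,
\begin{equation}\label{eq:array1}
F(\sigma)\ge\frac{R\nu}2\Big(1-\frac C\sigma\Big).
\end{equation}
If instead $R\to\infty$ at a fixed positive energy per binding event, $\sigma/R\nu=4\tau\artanh\tau$, then
\begin{equation}\label{eq:array2}
F(\sigma)=\frac{R\nu}2(1+\tau^2)-O(\sqrt R).
\end{equation}
The two classical limits are therefore thermodynamically different. Any fixed fraction below one of the Berg--Purcell rate $R\nu/2$ can be obtained with a power that does not grow with $R$, by a memory that responds to the total occupancy. Any fixed relative improvement on that rate must be paid for at every binding event.

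\paragraph{Conclusions and discussion.---}

For a static scalar environment, we have reduced the search for the best memory to a finite-dimensional problem about the sensor. Counting and timing suffice, and more elaborate processing gives no asymptotic advantage at any power.

Our optimal memories grow with the duration of the measurement, and we have not charged for building them. For sensors whose graph has cycles, the upper bounds cover bipartite memories, but our construction uses simultaneous jumps. So does the construction at the steady state. Feedback and externally timed protocols are excluded by steps of the proof. These cases, and that of a changing environment, are not settled here.

\section*{Proofs.}

We write $\langle p,u\rangle=\sum_zp(z)u(z)$, $\|u\|_t^2=\langle p_t,u^2\rangle$ and $\Delta u=u(z')-u(z)$. The generator is $Lu(z)=\sum_{z'}K(z\to z')\Delta u$, and $L_Y$ is that of the sensor. The absence of feedback gives $Lg=L_Yg$ for functions of $y$ alone, and the $y$-marginal of $p_t$ is always $\pi$. The letter $C$ denotes constants that may change from line to line.

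\paragraph{The variational problem.---}

The function $\kappa(\tau)=2\sum_{j\ge0}\tau^{2j+2}/(2j+1)$ is convex and increasing in $\tau^2$, is at least $2\tau^2$, and diverges at $1$. Hence $\mathcal B(\sigma)$ is compact and convex in the variables $(\tau_e^2,\gamma)$, in which $Q$ is affine. The form
\begin{equation}\label{eq:sos}
Q=\frac\gamma2\|a\|^2+\sum_eA_e\big[(r_e+\omega_es_e)^2+(\tau_e^2-\omega_e^2)s_e^2\big]
\end{equation}
shows that $Q$ is nonnegative and convex in $a$. Its minimum in $a$ is attained, with or without the constraint, because it is either coercive or a quadratic polynomial. Setting $\tau_e=1$ shows that $Q(0;\tau,\gamma)\le F_\infty$.

We have $A_e(r_e+\omega_es_e)=\phi_e\beta_e-\phi_{\bar e}\beta_{\bar e}$. If the part linear in $a$ vanishes on all edges, then $\pi_ya_y$ is a stationary signed measure, so $a$ is constant. Thus on functions of zero mean $Q\ge\|a\|^2/C-C$, uniformly in $\lambda,\tau,\gamma$. We may therefore restrict $a$ in Eq.~(\ref{eq:F}) to a fixed ball. A continuous concave--convex function on a product of compact convex sets has a saddle point \cite{sion}. So there is an $a^*$ of zero mean with
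\begin{equation}\label{eq:saddle}
\|a^*\|\le C,\qquad Q(a^*;\tau,\gamma)\le F(\sigma)\quad\text{for all }(\tau,\gamma)\in\mathcal B(\sigma),
\end{equation}
where $C$ does not depend on $\lambda$ or $\sigma$.

Parametrizing $\mathcal B(\sigma)$ by the fractions of $\sigma$ given to $\gamma$ and to each edge shows that $F$ is jointly continuous in $(\lambda,\sigma)$. It is nondecreasing in $\sigma$. It is positive for $\sigma>0$: if $\gamma>0$ and all $\tau_e>|\omega_e|$, then $Q=0$ forces $a=0$ and $b=0$, which we have excluded.

The same argument gives $F^\circ(\sigma)>0$ for $\sigma>0$. As the value of a concave program, $F^\circ$ is concave, hence continuous for $\sigma>0$. Exchanging maximum and infimum requires only one of the two sets to be compact \cite{sion}, and $\max_{\mathcal B(\sigma)}Q\ge\sigma\|a\|^2/2$. So for $\sigma>0$ there is an $a^\circ$ with $Q(a^\circ;\cdot)\le F^\circ(\sigma)$ on $\mathcal B(\sigma)$.

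For a sensor at equilibrium $\omega_e=0$. The choice $a=-\partial_\lambda\log\pi$ gives $r_e=0$ and $s_e=\partial_\lambda\log\phi_e$. Hence $Q\le m^2(\gamma/2+\sum_eA_e\tau_e^2)\le m^2\sigma/2$, which is the upper bound in Eq.~(\ref{eq:low}). It follows that any minimizer has $\sum_eA_er_e^2\le m^2\sigma/2$, and so lies within $C\sqrt\sigma$ of $-\partial_\lambda\log\pi$. Give all the power to $\gamma$ if $m$ is attained at a state, and otherwise to an edge that attains it. This yields the lower bound. Note that $m$ is continuous in $\lambda$, and positive since $b\ne0$.

\paragraph{The response at one instant.---}

Let $b(z,z')=b_e$ if the sensor crosses $e$ in the transition $z\to z'$, and $b(z,z')=0$ if only the memory moves. For a law $p$ define
\begin{align*}
\mathcal R_a(u)&=\sum_{z,z'}p(z)K(z\to z')\,[b(z,z')-a_y]\,\Delta u,\\
\mathcal V(u)&=\sum_{z,z'}p(z)K(z\to z')\,(\Delta u)^2,
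\end{align*}
where $y$ is the sensor state in $z$. Then
\begin{equation}\label{eq:shift}
\langle p,(\partial_\lambda L)u\rangle=\mathcal R_0(u)=\mathcal R_a(u)+\langle p,aLu\rangle .
\end{equation}

\begin{lemma}
Let $p$ have $y$-marginal $\pi$ and a finite entropy production rate $\sigma^Y+\sigma$. There is $(\tau,\gamma)\in\mathcal B(\sigma)$ such that $\mathcal R_a(u)^2\le\mathcal V(u)\,Q(a;\tau,\gamma)$ for all $a$ and $u$.
\end{lemma}

\begin{proof}
Group the transitions into pairs $z\rightleftarrows z'$. Write the two fluxes of a pair as $\alpha(1\pm\omega)/2$, and discard pairs with $\alpha=0$. A pair contributes $\alpha(\Delta u)^2$ to $\mathcal V$ and $\alpha\kappa(\omega)$ to the entropy production rate.

A pair above the edge $e$, oriented along $e$, contributes $\alpha(r_e+\omega s_e)\Delta u$ to $\mathcal R_a$. Since there is no feedback, the sums over these pairs satisfy $\sum\alpha=A_e$ and $\sum\alpha\omega=A_e\omega_e$. Define $\tau_e\ge0$ by $\sum\alpha\omega^2=A_e\tau_e^2$. Then
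\[
\sum\alpha(r_e+\omega s_e)^2=A_e(r_e^2+2\omega_er_es_e+\tau_e^2s_e^2).
\]
Jensen's inequality gives $\tau_e\ge|\omega_e|$ and $\sum\alpha\kappa(\omega)\ge A_e\kappa(\tau_e)$.

A pair in which only the memory moves contributes $-\alpha\omega a_y\Delta u$ to $\mathcal R_a$. Let $\gamma$ be the total entropy production rate of these pairs. For them $\sum\alpha\omega^2a_y^2\le\gamma\|a\|^2/2$.

Adding the entropy productions shows that $(\tau,\gamma)\in\mathcal B(\sigma)$. The Cauchy--Schwarz inequality over all pairs, with weights $\alpha$, proves the claim.
\end{proof}

\paragraph{The bound at finite times.---}

We prove Theorem~\ref{th:upper}. Let $\sigma=W/T$ and $a=a^*$ as in Eq.~(\ref{eq:saddle}). Recall that $\sqrt J$ is the maximum of $\langle\partial_\lambda p_T,f\rangle$ over $\|f\|_T\le1$. Fix such an $f$ and put $u_t=e^{(T-t)L}f$. Then $\frac d{dt}\|u_t\|_t^2=\mathcal V(u_t)$, evaluated at $p_t$, so
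\begin{equation}\label{eq:energy}
\|u_t\|_t\le1,\qquad\int_0^T\mathcal V(u_t)\,dt\le1 .
\end{equation}

We need a bound on $\dot p_t$. It is a form of the uncertainty relation for arbitrary initial states \cite{liu,koyuk}, and we include the proof. For any function $w$ and $t'\le t$, let $w_{t'}=e^{(t-t')L}w$. Because the rates are constant, $\langle\dot p_t,w\rangle=\langle p_{t'},Lw_{t'}\rangle$. The right side is $\sum\alpha\omega\,\Delta w_{t'}$, summed over all pairs at time $t'$. Integrate over $t'\in[0,t]$ and use Cauchy--Schwarz, $2\omega^2\le\kappa(\omega)$, and the analogue of Eq.~(\ref{eq:energy}). This gives
\begin{equation}\label{eq:tur}
|\langle\dot p_t,w\rangle|\le\frac{\sqrt{S/2}}t\,\|w\|_t .
\end{equation}

This bound is singular at $t=0$, so we switch $a$ on gradually. Take $t_0\ge1$ and $\vartheta(t)=\min(1,t^2/t_0^2)$. Duhamel's formula, Eq.~(\ref{eq:shift}) and $Lu_t=-\dot u_t$ give
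\begin{equation}\label{eq:three}
\langle\partial_\lambda p_T,f\rangle=\langle p_0,u_0\,\partial_\lambda\log\pi\rangle
+\int_0^T\mathcal R_{\vartheta a}(u_t)\,dt-\int_0^T\vartheta\,\langle p_t,a\dot u_t\rangle\,dt .
\end{equation}
The first term is at most $C$.

For the second term, let $(\tau(t),\gamma(t))$ be given by the Lemma at time $t$. By convexity, the time average of $(\tau_e^2(t),\gamma(t))$ defines a point of $\mathcal B(\sigma)$. Since $Q$ is affine in these variables, Eq.~(\ref{eq:saddle}) gives $\int_0^TQ(a;\tau(t),\gamma(t))\,dt\le TF(\sigma)$. For $t<t_0$, convexity in $a$ gives $Q(\vartheta a;\cdot)\le Q(a;\cdot)+F_\infty$. By the Lemma and Eq.~(\ref{eq:energy}), the second term is at most $\sqrt{TF(\sigma)+F_\infty t_0}$.

For the third term, integrate by parts:
\[
\int_0^T\vartheta\langle p_t,a\dot u_t\rangle\,dt=\vartheta(T)\langle p_T,af\rangle
-\int_0^T\dot\vartheta\langle p_t,au_t\rangle\,dt-\int_0^T\vartheta\langle\dot p_t,au_t\rangle\,dt .
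\]
The first two terms on the right are each at most $\|a\|$ in modulus. Because $a$ has zero mean, there is a function $g(y)$ with $L_Yg=a$ and $\|g\|\le C$. Because there is no feedback, $Lg=a$. Put $\Gamma_t(z)=\sum_{z'}K(z\to z')\Delta g\,\Delta u_t$. Only sensor jumps contribute to it, so $\|\Gamma_t\|_t^2\le C\,\mathcal V(u_t)$, however fast the memory is. Since $\dot p_t$ also solves the master equation,
\[
\frac d{dt}\langle\dot p_t,gu_t\rangle=\langle\dot p_t,L(gu_t)-gLu_t\rangle=\langle\dot p_t,au_t+\Gamma_t\rangle .
\]
Therefore
\[
\int_0^T\vartheta\langle\dot p_t,au_t\rangle\,dt=\vartheta(T)\langle\dot p_T,gf\rangle
-\int_0^T\dot\vartheta\langle\dot p_t,gu_t\rangle\,dt-\int_0^T\vartheta\langle\dot p_t,\Gamma_t\rangle\,dt .
\]
We have $\vartheta(T)/T\le1/t_0$, $\int_0^\infty\dot\vartheta\,dt/t=2/t_0$ and $\int_0^\infty\vartheta^2dt/t^2=4/(3t_0)$. By Eqs.~(\ref{eq:energy}) and (\ref{eq:tur}), the last display is at most $C\sqrt{S/t_0}$ in modulus. Altogether
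\[
\sqrt J\le\sqrt{TF(\sigma)+F_\infty t_0}+C\big(1+\sqrt{S/t_0}\,\big).
\]

Put $N=1+W+T$ in general, and $N=1+W$ for a sensor at equilibrium. In both cases $S\le CN$ and $TF(\sigma)\le CN$, by $F\le F_\infty$ or by Eq.~(\ref{eq:low}). Choosing $t_0=N^{2/3}$ and squaring gives $J\le TF(\sigma)+CN^{2/3}$. \qed

\paragraph{The optimal counter.---}

Fix $\lambda_0$ and $0<\sigma'<\sigma$. Let $(\tau,\gamma)$ be a maximizer in Eq.~(\ref{eq:F}) for $F_{\lambda_0}(\sigma')$, and $a$ a corresponding minimizer. All design parameters below are computed at $\lambda_0$ and then kept fixed.

Give each edge two channels $i=\pm1$, with
\begin{gather*}
\alpha_{e,i}=\frac{A_e}2\Big(1+\frac{i\omega_e}{\tau_e}\Big),\qquad d_{e,i}=-d_{\bar e,i}=r_e+i\tau_es_e,\\
P_e(i)=\frac{\alpha_{e,i}(1+i\tau_e)}{2\phi_e},\qquad P_{\bar e}(i)=\frac{\alpha_{e,i}(1-i\tau_e)}{2\phi_{\bar e}} .
\end{gather*}
Here $\omega_e/\tau_e$ means $0$ if $\tau_e=0$, and channels with $\alpha_{e,i}=0$ are dropped. Both $P_e$ and $P_{\bar e}$ are probability laws. When the sensor crosses a directed edge $e$, a counter $U$ moves by $d_{e,i}$ with probability $P_e(i)$. Let $\bar d_e=\sum_iP_e(i)d_{e,i}$, and let $\psi_y=\sum\chi_e\bar d_e$, summed over the edges that leave $y$.

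The sum over edges in Eq.~(\ref{eq:Q}) equals $Q_0=\sum_{e,i}\alpha_{e,i}d_{e,i}^2$. It is a quadratic form in $\beta$, with $\partial Q_0/\partial\beta_e=2\phi_e\bar d_e$ for each directed edge. Hence
\[
\sum_{\pm e}\phi_e\beta_e\bar d_e=Q_0,\qquad \partial Q_0/\partial a_y=-2\pi_y\psi_y .
\]
Since $a$ is a minimizer, there is a Lagrange multiplier $v_0$ with the following property: for $w_y=v_0-\psi_y$, the vector $(-2\pi_yw_y)$ is a subgradient of $\gamma\|\cdot\|^2/2$ at $a$. This means that
\begin{equation}\label{eq:kkt}
\sum_y\pi_y|w_y|=\frac\gamma2\|a\|,\qquad-\sum_y\pi_yw_ya_y=\frac\gamma2\|a\|^2 .
\end{equation}

Now round the steps to a lattice $\epsilon\mathbb Z$, keeping $d_{e,+}\ne d_{e,-}$, and recompute $\psi$ and $w=v_0-\psi$. While the sensor is at $y$, let $U$ also move by $\pm\epsilon$ at the rates
\begin{equation}\label{eq:walk}
\frac{D_y}{\epsilon^2}\pm\frac{w_y}{2\epsilon},\qquad D_y=\tfrac12\|a\|\,|w_y|+\eta .
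\end{equation}
For $\eta>0$ and small $\epsilon$ these rates are positive.

Call $\log[K(z\to z')/K(z'\to z)]$ the heat of a jump. In the environment $\lambda$, let $v(\lambda)$ be the mean velocity of $U$, $V(\lambda)$ its variance per unit time, and $\sigma^Y+\Sigma(\lambda)$ the mean heat per unit time. The counter is an additive functional of a finite irreducible chain. So these functions are smooth, and $U_t-vt$ is a martingale plus a bounded term. Starting from $U_0=0$,
\begin{equation}\label{eq:clt}
\langle(U_t-vt)^2\rangle=Vt+O(1+\sqrt t),
\end{equation}
uniformly in $\lambda$ and in the initial sensor state.

At $\lambda_0$ the drift of $U$ equals $v_0$ in every state. Thus $U_t-v_0t$ is itself a martingale, and $\partial_\lambda\pi$ does not contribute to $v'(\lambda_0)$. Let $\epsilon\to0$ and then $\eta\to0$. By Eq.~(\ref{eq:kkt}) and $v_0\sum_y\pi_ya_y=0$,
\begin{equation}\label{eq:limits}
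\begin{aligned}
v'(\lambda_0)&\to\sum_{\pm e}\phi_eb_e\bar d_e=Q_0+\sum_y\pi_ya_y\psi_y=Q_0+\frac\gamma2\|a\|^2=F_{\lambda_0}(\sigma'),\\
V(\lambda_0)&\to Q_0+\|a\|\sum_y\pi_y|w_y|=F_{\lambda_0}(\sigma').
\end{aligned}
\end{equation}
The mean heat rate is unchanged if we add $\log(\pi_y/\pi_{y'})$ to the heat of each jump. The channels of $e$ then contribute $A_e\kappa(\tau_e)$. The contribution of the walk tends to $\sum_y\pi_yw_y^2/D_y\le\gamma$ as $\epsilon\to0$. So $\limsup\Sigma(\lambda_0)\le\sigma'$.

Take $\sigma'$ close to $\sigma$ and use continuity. For every $\lambda_0$ we obtain a counter and a closed interval $\Lambda'$, which is a neighbourhood of $\lambda_0$ in $\Lambda$, such that for all $\lambda\in\Lambda'$
\begin{equation}\label{eq:local}
\Sigma(\lambda)<\sigma,\qquad v'(\lambda)>0,\qquad\frac{V(\lambda)}{(\min_{\Lambda'}v')^2}<\frac{1+\delta}{F_\lambda(\sigma)} .
\end{equation}
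The interval can be taken as short as we wish.

\paragraph{Bipartite counters.---}

On a tree, the channels can be drawn before the sensor jumps. The memory holds a register $U'\in\epsilon\mathbb Z$ and one flag per edge, $\mathbf i=(i_e)$. Let $H(y,\mathbf i)$ be the sum of the steps $d_{e,i_e}$ along the path from a fixed root to $y$, and define $U=U'+H(y,\mathbf i)$. A sensor jump along $e$ leaves the memory unchanged and adds $d_{e,i_e}$ to $U$.

Let $\mu_y(\mathbf i)=\prod_eP_e(i_e)$, with every edge oriented away from $y$. While the sensor is at $y$, the flags are redrawn from $\mu_y$ at rate $k\ge1$, and $U'$ is shifted so that $U$ does not change. The register also performs the walk (\ref{eq:walk}). This device is bipartite, and $U-U'$ is bounded. We check that $v'$, $V$ and $\Sigma$ at $\lambda_0$ tend to their previous values as $k\to\infty$.

The stationary law of $(y,\mathbf i)$ is $(1-L_Y^\dagger/k)^{-1}$ applied to $\pi_y\mu_y(\mathbf i)$. It equals $\pi_y\mu_y(\mathbf i)+O(1/k)$, and this estimate can be differentiated in $\lambda$. So $v$ and $v'$ converge, with errors $O(1/k)$.

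At $\lambda_0$, let $\Psi(y,\mathbf i)$ be the drift of $U$. Its average over $\mu_y$ is $v_0$ for every $y$. Hence the generator of $(y,\mathbf i)$ maps $(\Psi-v_0)/k$ to $v-\Psi+O(1/k)$. This chain mixes uniformly in $k$: within unit time, with probability bounded below, the sensor settles at the root and the flags are redrawn there. So the equation $Lg=v-\Psi$ has a solution $g=O(1/k)$. In the martingale $U+g-vt$, flag moves contribute $k\,O(k^{-2})$ to the variance rate. Therefore $V$ converges.

For $\Sigma$, add to each heat the logarithm of the ratio of stationary probabilities. A pair of flag moves has a net flux $O(1)$ and a flux ratio $1+O(1/k)$, so it contributes $O(1/k)$. For $e=(y,y')$, the laws $\mu_y$ and $\mu_{y'}$ differ only in the factor of that edge. The jumps across $e$ therefore contribute $A_e\kappa(\tau_e)+O(1/k)$. The walk contributes as before. Thus Eq.~(\ref{eq:local}) can be achieved with a bipartite counter and a fixed finite $k$.

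\paragraph{Choosing the counter.---}

We complete the proof of Theorem~\ref{th:lower} with the classical device of a rough preliminary estimate, here carried out autonomously. Cover $\Lambda$ by the relative interiors of finitely many intervals as in Eq.~(\ref{eq:local}). Constants may now depend on this finite family of counters, but not on $T$ or $\lambda$.

The memory starts from the empty word. At rate $1$ it appends the current sensor state, until the word has $n=\lceil T^{1/4}\rceil$ letters. This takes a time $\Theta$ with $\langle\Theta^2\rangle=O(\sqrt T)$. The letters form a Markov chain with transition matrix $(1-L_Y)^{-1}$. Its entries are bounded below, and $\lambda$ is a continuous function of it. The empirical transition frequencies concentrate exponentially in $n$. So a fixed rule assigns to the word an interval of the cover that contains $\lambda$, except with probability $O(e^{-n/C})$. The counter of that interval then starts from zero.

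Two changes make the memory finite and its entropy production finite. First, the counter lives on a ring of $\lceil T^4\rceil$ sites. Total jump rates are bounded, so it travels half-way around with probability $O(T^{-3})$. Second, each step that appends a letter is given a reverse step of rate $T^{-3}$. Such a step occurs before time $T$ with probability at most $T^{-2}$.

Let $\hat\lambda$ be the point of the selected interval $\Lambda'$ at which $v$ is closest to $U_T/T$. For a bipartite counter use $U'_T$, and for an incomplete word use any point of $\Lambda$. Outside an event of probability $O(T^{-2})$, the word is complete, $\lambda\in\Lambda'$, and neither change has had any effect. In that case
\[
|\hat\lambda-\lambda|\le\frac{|U_T-v(\lambda)T|+O(1)}{T\min_{\Lambda'}v'} .
\]
Condition on the first stage and apply Eq.~(\ref{eq:clt}) at time $T-\Theta$. The delay adds an error $v\Theta$, whose mean square is $o(T)$. Eq.~(\ref{eq:local}) then gives the required mean square error for large $T$, uniformly in $\lambda$.

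The entropy production $S$ is the mean total heat plus the change in Shannon entropy. The latter is at most the logarithm of the number of states, which is $O(n)$. The first stage contributes a mean heat $O(n\log T)$. A correctly selected counter contributes at most $(\sigma^Y+\Sigma(\lambda))T+O(1)$. After a wrong selection or a reverse step, the remaining expected absolute heat is $O(T\log T)$, and these events have probability $O(T^{-2})$. Hence $W\le\sigma T$ for large $T$, uniformly in $\lambda$. \qed

\paragraph{Mutual information.---}

We prove Theorem~\ref{th:info} by the standard passage from Fisher to Shannon information \cite{stam,efroimovich}. Choose a smooth $G$ with $F_\lambda(\sigma)\le G(\lambda)\le(1+\delta)F_\lambda(\sigma)$, and let $\theta(\lambda)=\int^\lambda\sqrt G$. The prior of $\theta$ has a finite Fisher information $J_0$, and $h(\theta)=h(\lambda)+\frac12\int\rho\log G$.

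The posterior densities of $\theta$ given $z_T$ have mean Fisher information $J_0+\int\rho J/G$. Stam's inequality \cite{stam} states that a density with Fisher information $j$ has entropy at least $\frac12\log(2\pi e/j)$. With Jensen's inequality,
\[
I(\lambda:x_T)\le I(\lambda:z_T)\le h(\theta)+\frac12\log\frac{J_0+\int\rho J/G}{2\pi e}.
\]
By Theorem~\ref{th:upper}, the numerator is at most $T+O(T^{2/3})$.

Conversely, the Gaussian bound on entropy gives
\[
I(\lambda:x_T)\ge h(\theta)-\tfrac12\log\big(2\pi e\,\langle(\theta(\hat\lambda)-\theta(\lambda))^2\rangle\big).
\]
In the construction above, $\hat\lambda$ and $\lambda$ lie in the same interval of the cover except with probability $O(T^{-2})$. Take the intervals so short that $G$ varies by at most a factor $1+\delta$ on each. The mean square is then at most $(1+\delta)^3/T+O(T^{-2})$. Letting $T\to\infty$ and then $\delta\to0$ proves Eq.~(\ref{eq:info1}).

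For a sensor at equilibrium, Theorem~\ref{th:upper} and Eq.~(\ref{eq:low}) give $J\le m^2W_0/2+C(1+W_0)^{2/3}$ for every $T$. The upper bound in Eq.~(\ref{eq:info2}) follows as above, with $m^2/2$ in place of $F$ and $W_0$ in place of $T$. For the lower bound, use Eq.~(\ref{eq:info1}) with $T=W_0/\sigma$, and then let $\sigma\to0$ using Eq.~(\ref{eq:low}). \qed

\paragraph{The steady state.---}

We prove Theorem~\ref{th:steady}. Let $p$ be the stationary law. Centre $f$ at the given $\lambda$ and solve $Lu=-f$. Stationarity gives
\begin{equation}\label{eq:poisson}
\partial_\lambda\langle f\rangle=\mathcal R_0(u),\qquad\mathcal V(u)=2\langle p,uf\rangle=2t_f\Var f .
\end{equation}
By Eq.~(\ref{eq:shift}), $\mathcal R_0(u)=\mathcal R_{a^\circ}(u)-\langle p,a^\circ f\rangle$. The Lemma now gives Eq.~(\ref{eq:steady}) with $C=\|a^\circ\|$.

For sharpness, build the counter at $\lambda_0=\lambda$ from the unconstrained problem. Then $v_0=0$, and Eq.~(\ref{eq:limits}) holds with $F^\circ$ in place of $F$. For a large integer $n$, close the lattice interval $|U|\le\epsilon n^3$ into a ring. Add a weak leak by replacing the drift $w_y$ in the rates (\ref{eq:walk}) by $w_y-U/n^4$, with $D_y$ unchanged. The rates change by $O(1/n)$, so the entropy production rate tends to $\sigma^Y+\Sigma(\lambda)$. The joint chain is irreducible.

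Put $X=U/n^2$. Wrapping a jump around the ring only reduces $|U|$. Taylor's formula therefore gives
\[
n^4L\cosh X\le C\cosh X-X\sinh X\le C'-\cosh X ,
\]
so $\langle\cosh X\rangle\le C'$. Thus $\langle U^2\rangle=O(n^4)$, and the states from which a jump can wrap have probability $O(e^{-\epsilon n})$.

Take the readout $f=-LU$, with $L$ evaluated at $\lambda_0$. It is $O(n^3)$ on those states and equals $U/n^4$ elsewhere. It has zero mean, and we can take $u=U$. As $n\to\infty$,
\[
\Var f\to0,\qquad\mathcal V(U)\to V(\lambda),\qquad\mathcal R_0(U)\to v'(\lambda).
\]
By Eq.~(\ref{eq:poisson}), $t_f\to\infty$ and $2t_f(\delta\lambda)^2\to V/v'^2$. This limit can be made arbitrarily close to $1/F^\circ(\sigma)$ with $\Sigma(\lambda)<\sigma$. A diagonal sequence completes the proof. \qed

\paragraph{Receptors.---}

A single receptor has one edge, with $A_e=2\nu$, $\omega_e=0$, $b_e=1$ and $b_{\bar e}=0$. Since $Q$ is nondecreasing in $\gamma$, we may take $\gamma=\sigma-4\nu\tau\artanh\tau$. With $a_\pm=a_0\pm a_1$,
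\[
Q=\frac\gamma8\big(|a_-|+|a_+|\big)^2+\frac\nu2\big[(1-a_-)^2+\tau^2(1-a_+)^2\big].
\]
Zero mean requires $a_+=(2q-1)a_-$. Minimizing the resulting quadratic in $a_-$ gives Eq.~(\ref{eq:rec2}).

Without the constraint, put $\zeta=\gamma/4\nu$. The numbers $a_-+a_+$, $1-a_-$ and $1-a_+$ add up to $2$. By Cauchy--Schwarz,
\[
\min_aQ\ge\frac{2\nu}{1+\tau^{-2}+\zeta^{-1}} .
\]
Equality holds if the extremal point has $a_\pm\ge0$, which is the condition $\tau^{-2}\le1+\zeta^{-1}$. At the allocation that maximizes the right side,
\[
\zeta^2=\tau^4\,\frac{d(\tau\artanh\tau)}{d(\tau^2)}\le\frac{\tau^4}{1-\tau^2}<\frac{\tau^4}{(1-\tau^2)^2},
\]
so the condition holds strictly. This allocation is therefore a local maximum of the concave function $\min_aQ$, and hence a global one. This proves Eq.~(\ref{eq:rec}). The bound $8\nu/\sigma$ follows from $\tau^{-2}+\zeta^{-1}\ge4/(\tau^2+\zeta)\ge16\nu/\sigma$.

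For $R$ receptors, $\sum_eA_e=2R\nu$. The choice $a=0$ gives $Q=\frac14\sum_eA_e(1+\tau_e^2)$. By Jensen's inequality this is at most $\frac12R\nu(1+\tau^2)$, where $4R\nu\tau\artanh\tau=\sigma$.

For the lower bounds give all edges $e=(y,y+1)$ the same fidelity $\tau'$. The terms of $Q_0$ that are linear in $a$ are multiples, with bounded coefficients, of
\[
\sum_e\phi_ea_y=-k_bc\,\Cov_\pi(y,a),\qquad\sum_e\phi_ea_{y+1}=k_u\Cov_\pi(y,a).
\]
Both are at most $C\sqrt R\,\|a\|$ in modulus. Dropping the nonnegative quadratic terms of $Q_0$ and minimizing over $\|a\|$, we obtain
\[
Q\ge\tfrac12R\nu(1+\tau'^2)-CR/\gamma .
\]
The choice $\tau'=0$, $\gamma=\sigma$ gives Eq.~(\ref{eq:array1}). The choice $\gamma=\nu\sqrt R$ allows $\tau'^2\ge\tau^2-1/(4\sqrt R)$ for large $R$, which gives Eq.~(\ref{eq:array2}).

\begin{thebibliography}{99}
\bibitem{seifert} U. Seifert, Rep. Prog. Phys. \textbf{75}, 126001 (2012).
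\bibitem{horowitz} J. M. Horowitz and M. Esposito, Phys. Rev. X \textbf{4}, 031015 (2014).
\bibitem{barato14} A. C. Barato, D. Hartich and U. Seifert, New J. Phys. \textbf{16}, 103024 (2014).
\bibitem{bp} H. C. Berg and E. M. Purcell, Biophys. J. \textbf{20}, 193 (1977).
\bibitem{ew} R. G. Endres and N. S. Wingreen, Phys. Rev. Lett. \textbf{103}, 158101 (2009).
\bibitem{mehta} P. Mehta and D. J. Schwab, Proc. Natl. Acad. Sci. USA \textbf{109}, 17978 (2012).
\bibitem{govern} C. C. Govern and P. R. ten Wolde, Proc. Natl. Acad. Sci. USA \textbf{111}, 17486 (2014).
\bibitem{ouldridge} T. E. Ouldridge, C. C. Govern and P. R. ten Wolde, Phys. Rev. X \textbf{7}, 021004 (2017).
\bibitem{lang} A. H. Lang, C. K. Fisher, T. Mora and P. Mehta, Phys. Rev. Lett. \textbf{113}, 148103 (2014).
\bibitem{harvey} S. E. Harvey, S. Lahiri and S. Ganguli, Phys. Rev. E \textbf{108}, 014403 (2023).
\bibitem{alonso} A. Alonso, J. B. Kirkegaard and R. G. Endres, \emph{Energetic costs of reaching the physical limits of sensing}, arXiv:2611.14145.
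\bibitem{bo} S. Bo, M. Del Giudice and A. Celani, \emph{Thermodynamic limits to information harvesting by sensory systems}, arXiv:1408.5128.
\bibitem{dechant} A. Dechant and S.-i. Sasa, \emph{Fluctuation-response inequality out of equilibrium}, arXiv:1804.08250.
\bibitem{ptaszynski} K. Ptaszy\'nski, T. Aslyamov and M. Esposito, \emph{Dissipation bounds precision of current response to kinetic perturbations}, arXiv:2406.08361.
\bibitem{aslyamov} T. Aslyamov, K. Ptaszy\'nski and M. Esposito, \emph{Nonequilibrium fluctuation-response relations: from identities to bounds}, arXiv:2410.17140.
\bibitem{kwon} E. Kwon, H.-M. Chun, H. Park and J. S. Lee, \emph{Fluctuation-response inequalities for kinetic and entropic perturbations}, arXiv:2411.18108.
\bibitem{vo} V. T. Vo, T. Van Vu and Y. Hasegawa, J. Phys. A \textbf{55}, 405004 (2022).
\bibitem{owen} J. A. Owen, T. R. Gingrich and J. M. Horowitz, Phys. Rev. X \textbf{10}, 011066 (2020).
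\bibitem{sion} M. Sion, Pacific J. Math. \textbf{8}, 171 (1958).
\bibitem{liu} K. Liu, Z. Gong and M. Ueda, Phys. Rev. Lett. \textbf{125}, 140602 (2020).
\bibitem{koyuk} T. Koyuk and U. Seifert, Phys. Rev. Lett. \textbf{125}, 260604 (2020).
\bibitem{stam} A. J. Stam, Inform. Control \textbf{2}, 101 (1959).
\bibitem{efroimovich} S. Yu. Efroimovich, Probl. Inf. Transm. \textbf{15}, 178 (1979).
\end{thebibliography}

\end{document}
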